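# Preserving Statistical Privacy with the Fewest Masked Links against Locally Bounded Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Function Sharing protocol hides the agents' cost functions by placing a secret random mask on every link of a network. We ask how many of these masks are needed when the adversary may corrupt agents and tap links anywhere, provided that each honest agent has at most $t$ exposed links. The sparser protocol must be as private as the original against every such adversary, and its noise covariance may grow by a factor of at most $1+\eta$. We show that for $n$ agents the worst-case number of masked links is
$$\Theta\Big(\min\Big\{n^2,\ \frac{n}{\eta^2}+\frac{tn}{\eta}\log\Big(2+\frac{\eta n}{t}\Big)\Big\}\Big).$$
The upper bound holds on every network, with a deterministic polynomial-time construction. The lower bound also holds for non-Gaussian masks. In graph terms, we determine the optimal size of spectral sparsifiers that tolerate all faults of bounded degree.

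## I. Introduction

In distributed optimization, $n$ agents with private costs $h_i:\mathbb R^m\to\mathbb R$ communicate over a network to compute
$$x^*\in\arg\min_{x\in\mathcal X}\ \sum_{i=1}^n h_i(x).$$
The Function Sharing (FS) protocol [2] protects these costs by adding random terms that cancel across each link. Gupta, Gade, Chopra and Vaidya [1] proved that its statistical privacy is governed by the Laplacian of the network that remains after the corrupted agents are deleted.

Every masked link needs a secret channel, and, as [1] points out, the protocol has no defense of its own against eavesdropping. One would therefore like to mask few links. In a large network, however, the number of compromised agents and channels grows with $n$, so it is natural to bound the damage per agent, as in resilient consensus [3]. This leads to the following question. *If each honest agent may have up to $t$ exposed links, how many links must be masked to retain the privacy of the FS protocol with almost the same noise?*

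Sparse masking has been studied on complete networks, where a random subgraph of logarithmic degree suffices if the corrupted set is independent of that subgraph [4], [5]. Here the network is arbitrary, and the adversary chooses its targets knowing which links are masked.

When nothing is exposed, the spectral sparsifiers of Batson, Spielman and Srivastava [6] give $O(n/\eta^2)$ links. Zhu et al. [7] introduced sparsifiers that tolerate a bounded *total* number $f$ of faults. Such structures need $\Omega(\min\{fn,n^2\})$ links in the worst case. Our adversary can expose $n/2$ links already for $t=1$, so bounds in that model give nothing below $n^2$.

The closest work concerns connectivity. Bodwin, Haeupler and Parter [8] introduced faults of bounded degree $t$. They constructed spanners, as well as connectivity certificates with $tn\,\mathrm{polylog}\,n$ links, and asked which other problems can be solved in this model. Parter and Tzalik [9] proved the optimal existential bound $O(tn\log(n/t))$ for certificates and extended it to vertex faults. A certificate keeps the privacy loss finite but does not preserve its value. We know of no published $(1+\eta)$-approximation of the Laplacian in this model.

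***Summary of Our Contributions:*** We determine the number of masked links up to an absolute constant, for all $n\ge2$, $t\ge1$ and $0<\eta\le1$. For constant $\eta$, preserving every residual Laplacian needs the same order of links as preserving connectivity alone. The upper bound also allows unequal budgets with average $t$.

The main tool may be useful elsewhere. We show that every graph with $dn$ links supports a weighted expander with algebraic connectivity of order $d/\log(1+n/d)$. The usual route through conductance and Cheeger's inequality gives only $d/\log^2 n$.

## II. Problem Setup

The network is a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$. For $e=\{i,j\}$ with $i<j$, let $b_e\in\mathbb R^n$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. We write $\preceq$ for the positive semidefinite order and $\dagger$ for the pseudoinverse.

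A vector $w\in\mathbb R_{\ge0}^{\mathcal E}$ defines a protocol $\mathsf{FS}(w)$. A link $e$ is *masked* if $w_e>0$. The endpoints of $e$ share $r_e\sim N(0,w_eI_m)$, independently across links. Agent $i$ forms the effective cost
$$\widetilde h_i(x)=h_i(x)+u_i^Tx,\qquad u_i=\sum_e b_e(i)\,r_e .$$
The masks sum to zero, so the minimizers are unchanged. Each coordinate of $(u_1,\dots,u_n)$ has covariance $L(w)=\sum_e w_eb_eb_e^T$. The protocol of [1] corresponds to $w\equiv2\sigma^2$.

**Definition 1.** An *adversary* is a pair $X=(\mathcal C,\mathcal T)$ of corrupted agents $\mathcal C\subseteq\mathcal V$ and tapped links $\mathcal T\subseteq\mathcal E$. The set $\mathcal E_X$ of *exposed* links consists of $\mathcal T$ and all links that meet $\mathcal C$. Given budgets $t_1,\dots,t_n\ge0$, we call $X$ *admissible* if every honest agent $i\in\mathcal H=\mathcal V\setminus\mathcal C$ meets at most $t_i$ exposed links. When all budgets equal $t$, we call $X$ *$t$-local*.

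The adversary is passive. Its view consists of the corrupted agents' costs, the vectors $r_e$ for $e\in\mathcal E_X$, and all effective costs. The subsequent optimization may thus be run in public.

As in [1], the secret is the matrix $A=[\alpha_1,\dots,\alpha_n]$ of linear coefficients of the costs, and the other terms are treated as known. We compare $A$ with matrices $B=[\beta_1,\dots,\beta_n]$ such that
$$\alpha_i=\beta_i\ \ (i\in\mathcal C),\qquad \sum_{i\in\mathcal H}\alpha_i=\sum_{i\in\mathcal H}\beta_i. \tag{1}$$
Let $D_X^w(A,B)$ be the Kullback–Leibler divergence between the views of $X$ in $\mathsf{FS}(w)$ under $A$ and under $B$.

**Definition 2.** A vector $w'$ is an *$\eta$-substitute* for $w$ if

1. $D_X^{w'}(A,B)\le D_X^w(A,B)$ for every admissible $X$ and all $A,B$ satisfying (1), and
2. $L(w')\preceq(1+\eta)L(w)$.

The second condition prevents us from compensating for missing links with arbitrarily large noise. Finally, define
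$$L_X(w)=\sum_{e\notin\mathcal E_X}w_eb_eb_e^T,\qquad S(n,t,\eta)=\min\Big\{n^2,\ \frac n{\eta^2}+\frac{tn}\eta\log\Big(2+\frac{\eta n}t\Big)\Big\}.$$

## III. Proposed Protocol and Privacy Guarantee

The protocol adds an offline phase that uses only the network, the variances and the budgets. Let $t\ge1$ be an upper bound on the average budget, let $K$ be a sufficiently large absolute constant, and set
$$d_0=K\Big(\frac1{\eta^2}+\frac t\eta\log\Big(2+\frac{\eta n}t\Big)\Big).$$

> **Algorithm 1: Sparse Function Sharing**
>
> *Phase 0: Selection of links.* Start from $w$. While more than $4d_0n$ links are masked, apply the reduction of Lemma 5. Divide the resulting variances by $1-\eta/8$ to obtain $w'$.
>
> *Phase 1: Masking.* Form the effective costs of $\mathsf{FS}(w')$.
>
> *Phase 2: Optimization.* Run a non-private distributed method on the effective costs, using any links of $\mathcal G$.

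Running times count operations on real numbers, including square roots and logarithms.

### A. Privacy Guarantee

**Theorem 1.** *Let $0<\eta\le1$, and let the budgets have average at most $t$, where $t\ge1$. For every network and every $w$, Phase 0 runs in deterministic polynomial time. Its output $w'$ masks $O(S(n,t,\eta))$ of the links masked by $w$, and*
$$L_X(w)\preceq L_X(w')\preceq(1+\eta)L_X(w)\quad\text{for every admissible }X. \tag{2}$$
*Consequently, $w'$ is an $\eta$-substitute for $w$, and $D_X^w/(1+\eta)\le D_X^{w'}\le D_X^w$.*

**Corollary 1.** *Let $w\equiv2\sigma^2$, and let $X$ be admissible. Suppose that the residual graph $(\mathcal H,\mathcal E\setminus\mathcal E_X)$ has algebraic connectivity $\mu>0$. Then, for all $A,B$ satisfying (1),*
$$D_X^{w'}(A,B)\le\frac{\|A-B\|_F^2}{4\sigma^2\mu}.$$

Every coalition of at most $t$ agents is $t$-local, so the guarantee of [1] is retained with the same constant. The extension to higher-degree coefficients in [1, Sec. III-B] also carries over, since it applies the same masking to each coefficient.

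By (2), $L_X(w)$ and $L_X(w')$ have the same kernel, so the two residual graphs have the same components. Taking $\eta=1$ therefore gives a polynomial-time construction of connectivity certificates of the size obtained in [9].

### B. Optimality

For the lower bound, we allow the substitute to use independent vectors $r_e$ with arbitrary distributions, each coordinate of $r_e$ having finite variance $w'_e$. Definition 2 applies unchanged.

**Theorem 2.** *For all integers $n\ge2$, $t\ge1$ and all $0<\eta\le1$, there is a connected network on $n$ agents on which every $\eta$-substitute for $w\equiv2\sigma^2$ against $t$-local adversaries masks $\Omega(S(n,t,\eta))$ links.*

## IV. Proof of Theorem 1

We first express the privacy loss through $L_X$. We then write $w$, up to a sparse remainder, as a sum of pieces that no admissible adversary can damage much. This decomposition lets us remove a constant fraction of the links at once.

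The first lemma is the computation of [1] with unequal variances and tapped links.

**Lemma 1.** *Let $A,B$ satisfy (1), and let $\Delta_k\in\mathbb R^n$ be the $k$-th row of $A-B$. If every $\Delta_k$ lies in the range of $L_X(w)$, then*
$$D_X^w(A,B)=\frac12\sum_{k=1}^m\Delta_k^TL_X(w)^\dagger\Delta_k.$$
*Otherwise the divergence is infinite.*

*Proof.* Let $A^k$ be the $k$-th row of $A$. Subtracting the exposed masks is an invertible transformation of the view. It leaves the corrupted costs and exposed masks, whose law is the same under $A$ and $B$, and the vectors
$$A^k+\sum_{e\notin\mathcal E_X}r_e^k\,b_e\sim N(A^k,L_X(w)),\qquad k=1,\dots,m. \tag{3}$$
These vectors are independent of each other and of the exposed masks. The claim is now the divergence formula for Gaussians with equal covariance. ∎

Let $\bar t\le t$ be the average budget, and put $\tau_i=2+(t_i-\bar t)/t$. Then
$$\tau_i\ge1,\qquad t_i\le t\tau_i,\qquad \sum_i\tau_i=2n.$$
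For $d\ge1$, define
$$\ell(d)=\log\Big(1+\frac{2n}d\Big),\qquad \lambda(d)=\frac d{5120\,\ell(d)}.$$

Given a set of links $F$ and a vector $a\in\mathbb R_{\ge0}^n$, define the link weights
$$g_e=\frac{a_ia_j}{a_i+a_j}\qquad(e=\{i,j\}\in F),$$
with $g_e=0$ if $e\notin F$ or $a_i=a_j=0$. For all real $y,z$,
$$g_e\le\min\{a_i,a_j\},\qquad g_e(y-z)^2\le a_iy^2+a_jz^2. \tag{4}$$
The second inequality follows from the identity $(a_i+a_j)(a_iy^2+a_jz^2)-a_ia_j(y-z)^2=(a_iy+a_jz)^2$.

We call $(a,g)$ a *$d$-piece on $F$* if $a\ne0$ and
$$\sum_{e\ni i}g_e\ge\frac d4\,\tau_ia_i\qquad\text{for all }i, \tag{5}$$
$$\phi^TL(g)\phi\ge\lambda(d)\sum_i\tau_ia_i\phi_i^2\qquad\text{whenever }\sum_i\tau_ia_i\phi_i=0. \tag{6}$$
A positive multiple of a piece is again a piece.

Komlós and Szemerédi [10] find expanders by maximizing a penalized density over vertex sets. We work instead with vertex weights and an entropy-like penalty. A second variation then yields the spectral gap directly, as in the linearization of logarithmic Sobolev inequalities [11].

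**Lemma 2.** *If $d\ge1$ and $|F|\ge2dn$, then a $d$-piece on $F$ exists and can be found in polynomial time.*

*Proof.* Write $\lambda=\lambda(d)$ and $\kappa=d/(8\ell(d))=640\lambda$. Let
$$\psi(y)=y\log\Big(1+\frac1{dy}\Big),\qquad\psi(0)=0.$$
Then $\psi\ge0$, $\psi(cy)\le c\psi(y)$ for $c\ge1$, and $\psi''(y)=-1/\big(y(1+dy)^2\big)$.

Put $p_i=\tau_ia_i$ and $G_i=\sum_{e\ni i}g_e$. On the simplex $\sum_ip_i=1$, consider
$$\Phi(a)=\sum_{e\in F}g_e-\kappa\sum_i\tau_i\psi(a_i).$$
By (4), $G_i\le\sum_ja_j\le1$, so $\Phi\le n$. Start from $a_i=1/(2n)$, where $\Phi\ge d/2-d/8=3d/8$. We apply two kinds of moves and maintain $\Phi\ge d/4$.

*Part I: Deletions.* Suppose that $a_i>0$ and that either $G_i<dp_i/4$ or $p_i<1/(8n^2)$. Since $\Phi>0$, we have $p_i<1$. Set $a_i$ to zero and divide the other coordinates by $1-p_i$. The homogeneity of $g$ and the properties of $\psi$ show that the new point $a'$ satisfies
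$$\Phi(a')\ge\frac{\Phi(a)-G_i}{1-p_i}.$$
In the first case, $G_i\le p_i\Phi(a)$, so $\Phi$ does not decrease. In the second case, $G_i\le na_i\le1/(8n)$, so $\Phi$ decreases by at most $1/(8n)$.

The moves in Part II preserve the support of $a$ and increase $\Phi$. Hence there are at most $n$ deletions, and throughout the process $\Phi\ge3d/8-1/8\ge d/4$.

*Part II: Tilts.* Suppose that no deletion applies. Then (5) holds, and $G_i\le1$ gives $da_i\le4$. If (6) also holds, we stop.

Otherwise, symmetric Gaussian elimination finds a vector $f$ with
$$\sum_ip_if_i=0,\qquad f^TL(g)f<\lambda\sum_ip_if_i^2.$$
We may set $f$ to zero outside the support of $a$ and scale it so that $\max_i|f_i|=1/2$. For $|s|\le1$, the point with coordinates $a_i(s)=a_i(1+sf_i)$ lies in the simplex.

For a link $e=\{i,j\}\in F$ inside the support, we have $a_i(s)+a_j(s)\ge(a_i+a_j)/2$. Therefore
$$\frac{\partial^2}{\partial s^2}\,g_e(a(s))=-\frac{2a_i^2a_j^2(f_i-f_j)^2}{(a_i(s)+a_j(s))^3}\ge-4g_e(a)(f_i-f_j)^2.$$
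Also, $a_i(s)\le3a_i/2$ and $da_i(s)\le6$, so on the support
$$-\frac{\partial^2}{\partial s^2}\,\psi(a_i(s))=\frac{a_i^2f_i^2}{a_i(s)(1+da_i(s))^2}\ge\frac{a_if_i^2}{80}.$$
Since $\kappa/80=8\lambda$, these estimates give
$$\frac{\partial^2}{\partial s^2}\,\Phi(a(s))\ge4\lambda\sum_ip_if_i^2\ge\frac\lambda{8n^2}.$$
Thus one of $a(1)$ and $a(-1)$ increases $\Phi$ by at least $\lambda/(16n^2)$, and we move to that point.

As $\Phi\le n$, the process stops at a piece after $O(n^3\log n)$ moves. ∎

The next lemma shows that single links, and exposed sets of links, carry little of a piece's energy. Its second part adapts Fiedler's argument for vertex deletion [12].

**Lemma 3.** *Let $(a,g)$ be a $d$-piece with $\lambda=\lambda(d)\ge1$.*

*(i) Every link satisfies $g_e\,b_e^TL(g)^\dagger b_e\le32/d$.*

*(ii) For every admissible $X$ and every $\phi\in\mathbb R^n$, there is $\widehat\phi\in\mathbb R^n$ such that $b_e^T\widehat\phi=b_e^T\phi$ for all $e\notin\mathcal E_X$, and*
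$$\sum_{e\in\mathcal E_X}g_e(b_e^T\widehat\phi)^2\le\frac t\lambda\,\widehat\phi^TL(g)\widehat\phi.$$

*Proof.* (i) Take any $\phi$, shift it so that $\sum_i\tau_ia_i\phi_i=0$, and put $q=\phi^TL(g)\phi$. Using $\phi_i^2\le2(\phi_i-\phi_j)^2+2\phi_j^2$, followed by (4) and (6), we get
$$\phi_i^2\sum_{e\ni i}g_e\le2q+2\sum_ja_j\phi_j^2\le4q.$$
By (5), $a_i\phi_i^2\le16q/d$. By (4), $g_e(b_e^T\phi)^2\le32q/d$. Hence $g_eb_eb_e^T\preceq(32/d)L(g)$, which gives (i).

(ii) Set $\widehat\phi=0$ on $\mathcal C$ and $\widehat\phi=\phi-c$ on $\mathcal H$, where $c$ is chosen so that $\sum_i\tau_ia_i\widehat\phi_i=0$. If $a$ vanishes on $\mathcal H$, any $c$ works. Unexposed links have two honest endpoints, so their differences are unchanged. By (4), admissibility and (6),
$$\sum_{e\in\mathcal E_X}g_e(b_e^T\widehat\phi)^2\le\sum_{i\in\mathcal H}t_ia_i\widehat\phi_i^2\le t\sum_i\tau_ia_i\widehat\phi_i^2\le\frac t\lambda\,\widehat\phi^TL(g)\widehat\phi.\qquad∎$$

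We will remove links by partial signing, following Reis and Rothvoss [13] and Lau, Wang and Zhou [14]. We need a bound that does not depend on the ambient dimension. The existence of such a signing follows from [15], up to the constant. We include a constructive proof using the barrier method of [6].

**Lemma 4.** *Let $v_1,\dots,v_N$ satisfy $\sum_ev_ev_e^T\preceq I$ and $\|v_e\|^2\le\delta$, where $0<\delta\le1/4$. In polynomial time, one can find $\xi\in\{-1,0,1\}^N$ with at least $N/4$ entries equal to $-1$ and*
$$\Big\|\sum_e\xi_ev_ev_e^T\Big\|_{\rm op}\le10\sqrt\delta.$$

*Proof.* For a symmetric matrix $Z$ and $u>\|Z\|_{\rm op}$, put
$$R_\pm=(uI\mp Z)^{-1},\qquad P=R_++R_--\frac2uI,\qquad Q=R_+^2+R_-^2-\frac2{u^2}I.$$
We have $P=2\sum_{j\ge1}Z^{2j}/u^{2j+1}$ and $Q=-\partial_uP$. Thus $P,Q\succeq0$, and $\Gamma=\operatorname{tr}P$ is convex in $u$ with derivative $-\operatorname{tr}Q$.

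Let $u_0=4\sqrt\delta$ and $\rho=16\sqrt\delta/(3N)$. Starting from $\xi=0$, we sign one new index per step. After $k$ steps, with $Z=\sum_e\xi_ev_ev_e^T$, we maintain
$$u=u_0+k\rho>\|Z\|_{\rm op},\qquad\Gamma\le k\sqrt\delta/6.$$

Suppose that $k<N/2$. Increase $u$ by $\rho$, and evaluate $R_\pm,P,Q$ at the new value. By convexity, $\Gamma$ falls by at least $\rho\operatorname{tr}Q$.

Since $\sum_ev_e^TPv_e\le\operatorname{tr}P$, at most $N/4$ indices have $v_e^TPv_e>4\operatorname{tr}P/N$. The same holds for $Q$. Hence some unsigned vector $v=v_e$ satisfies
$$v^TPv\le\sqrt\delta/3,\qquad v^TQv\le4\operatorname{tr}Q/N.$$
For this vector,
$$y_\pm:=v^TR_\pm v\le2\delta/u_0+\sqrt\delta/3\le\sqrt\delta\le1/2.$$
Both $Z+vv^T$ and $Z-vv^T$ therefore have norm below $u$. By the Sherman–Morrison formula, the increase of $\Gamma$, averaged over the two signs, is
$$\sum_\pm\frac{y_\pm\,v^TR_\pm^2v}{1-y_\pm^2}\le\frac43\sqrt\delta\Big(\frac{2\delta}{u_0^2}+\frac{4\operatorname{tr}Q}N\Big)=\frac{\sqrt\delta}6+\rho\operatorname{tr}Q.$$
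The better sign maintains the invariant.

After $\lceil N/2\rceil$ steps, $u\le(4+16/3)\sqrt\delta<10\sqrt\delta$. Replacing $\xi$ by $-\xi$ if necessary gives at least $N/4$ negative entries. ∎

**Lemma 5.** *Suppose that $w$ masks $M$ links, and put $d=M/(4n)$. Assume that $d\ge1$ and*
$$\gamma(d):=\frac{114}{\sqrt d}+\frac{2t}{\lambda(d)}\le\frac12.$$
*In polynomial time, one can find $w^+$ masking at most $7M/8$ of these links such that, for every admissible $X$,*
$$(1-\gamma(d))L_X(w)\preceq L_X(w^+)\preceq(1+\gamma(d))L_X(w).$$

*Proof.* Write $\lambda=\lambda(d)$. The hypothesis gives $32/d\le1/4$ and $\lambda\ge4t\ge1$.

*Part I: Decomposition.* Start with the remainder $w^0=w$. While its support has at least $2dn=M/2$ links, find a $d$-piece $(a,g)$ on that support by Lemma 2. Subtract the largest multiple of $g$ that keeps $w^0$ nonnegative.

Each subtraction removes a link from the support. We therefore obtain
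$$w=w^0+\sum_{k=1}^Jg^k,\qquad J\le M,$$
where each $g^k$ is the weight vector of a piece and $w^0$ has fewer than $M/2$ nonzero entries. Let $E'$ be the set of masked links with $w_e^0=0$. Then $|E'|>M/2$, and $w_e=\sum_kg_e^k$ for $e\in E'$.

*Part II: Signing.* We give each piece its own copy of $\mathbb R^n$, because the vector $\widehat\phi$ of Lemma 3 differs from piece to piece. With $L_k=L(g^k)$, define
$$v_e=w_e^{-1/2}\Big(g_e^k\,(L_k^\dagger)^{1/2}b_e\Big)_{k=1}^J\in\mathbb R^{nJ},\qquad e\in E'.$$
For $z=(z_1,\dots,z_J)$, the Cauchy–Schwarz inequality gives
$$(v_e^Tz)^2\le\sum_kg_e^k\big(b_e^T(L_k^\dagger)^{1/2}z_k\big)^2. \tag{7}$$
Summing over $e$ shows that $\sum_ev_ev_e^T\preceq I$. By Lemma 3(i),
$$\|v_e\|^2=\sum_k\frac{g_e^k}{w_e}\,g_e^k\,b_e^TL_k^\dagger b_e\le\frac{32}d.$$

Apply Lemma 4 with $\delta=32/d$. Set $w_e^+=(1+\xi_e)w_e$ on $E'$ and $w_e^+=w_e$ elsewhere. At least $M/8$ links become unmasked. The construction does not depend on the adversary.

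*Part III: Error.* Fix an admissible $X$ and $\phi\in\mathbb R^n$, and put $q=\phi^TL_X(w)\phi$. Let $\widehat\phi^k$ be given by Lemma 3(ii) for the $k$-th piece, and set $z_k=L_k^{1/2}\widehat\phi^k$. Summing that lemma over the pieces gives
$$\sum_k\sum_{e\in\mathcal E_X}g_e^k(b_e^T\widehat\phi^k)^2\le\frac t\lambda\|z\|^2. \tag{8}$$
The same sum over the unexposed links is at most $q$, and the two sums add up to $\|z\|^2$. Hence $\|z\|^2\le2q$.

Whenever $g_e^k>0$, the vector $b_e$ lies in the range of $L_k$, so $b_e^T(L_k^\dagger)^{1/2}z_k=b_e^T\widehat\phi^k$. Together with (7) and (8), this yields
$$v_e^Tz=\sqrt{w_e}\,b_e^T\phi\quad(e\in E'\setminus\mathcal E_X),\qquad\sum_{e\in E'\cap\mathcal E_X}(v_e^Tz)^2\le\frac t\lambda\|z\|^2.$$
Adding and subtracting the exposed terms, we conclude that
$$\big|\phi^T(L_X(w^+)-L_X(w))\phi\big|=\Big|\sum_{e\in E'\setminus\mathcal E_X}\xi_e(v_e^Tz)^2\Big|\le\Big(10\sqrt{\frac{32}d}+\frac t\lambda\Big)\|z\|^2\le\gamma(d)\,q.\qquad∎$$

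***Proof of Theorem 1.*** For large $K$, we have $d_0\ge2t/\eta$. Thus $\ell(d)\le\log(2+\eta n/t)$ for all $d\ge d_0$, and
$$\gamma(d)\le\eta\Big(\frac{114}{\sqrt K}\sqrt{\frac{d_0}d}+\frac{10240}K\cdot\frac{d_0}d\Big).$$
Lemma 5 therefore applies at every step of Phase 0. There are $O(\log n)$ steps, and the final number of masked links is at most $\min\{n^2,4d_0n\}=O(S(n,t,\eta))$.

Number the steps backwards from $j=0$. Step $j$ has $d\ge(8/7)^jd_0$, so for large $K$ the errors satisfy
$$\sum_j\gamma_j\le\eta\Big(\frac{16\cdot114}{\sqrt K}+\frac{8\cdot10240}K\Big)\le\frac\eta8.$$
It follows that $\prod_j(1-\gamma_j)\ge1-\eta/8$ and $\prod_j(1+\gamma_j)\le(1-\eta/8)^{-1}$. Since $(1-\eta/8)^{-2}\le1+\eta$, the final rescaling gives (2).

By (2), $L_X(w)$ and $L_X(w')$ have the same range, and their pseudoinverses satisfy the reversed inequalities. Lemma 1 then gives the bounds on the divergence. Taking $X=(\emptyset,\emptyset)$ in (2) gives the bound on the noise. ∎

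Corollary 1 follows from Theorem 1 and Lemma 1, because each $\Delta_k$ is supported on $\mathcal H$ and sums to zero.

## V. Proof of Theorem 2

We first show that the privacy requirement forces a Laplacian inequality for every choice of mask distributions. The argument is of Cramér–Rao type.

**Lemma 6.** *If $w'$ is an $\eta$-substitute for $w$, with possibly non-Gaussian masks, then $L_X(w')\succeq L_X(w)$ for every admissible $X$.*

*Proof.* Fix $\phi$, and put $q=\phi^TL_X(w)\phi$ and $q'=\phi^TL_X(w')\phi$. Let $B=0$. Let $A$ have first row $sL_X(w)\phi$ and all other rows zero. This pair satisfies (1), and Lemma 1 gives $D_X^w(A,B)=s^2q/2$.

In the substitute protocol, the adversary can compute the inner product of $\phi$ with the first vector in (3). This statistic equals $Y$ under $B$ and $Y+sq$ under $A$, where $\operatorname{Var}Y=q'$.

Let $\theta(y)=R\tanh(y/R)$. The Donsker–Varadhan inequality states that $D_{KL}(P,Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ for every bounded measurable $f$. Taking $f=s\theta$ gives
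$$\frac{s^2q}2\ge s\,\mathbb E\,\theta(Y+sq)-\log\mathbb E\,e^{s\theta(Y)}=s^2\Big(q\,\mathbb E\,\theta'(Y)-\frac12\operatorname{Var}\theta(Y)\Big)+O(|s|^3).$$
Divide by $s^2$, let $s\to0$, and then let $R\to\infty$. Dominated convergence gives $q/2\ge q-q'/2$, that is, $q'\ge q$. ∎

***Proof of Theorem 2.*** By scaling, assume that $2\sigma^2=1$. Since $\min\{n^2,y+z\}\le\min\{n^2,y\}+\min\{n^2,z\}$, it suffices to treat the two terms of $S$ separately.

*Part I: The term $n/\eta^2$.* This is the usual obstruction for sparsifiers; see [6]. Take the complete network, and put $Z=L(w')-L(w)$. By Lemma 6 and the noise condition, $0\preceq Z\preceq\eta nI$. Thus each row of $Z$ has norm at most $\eta n$.

Suppose that agent $i$ has $k_i$ masked links. Since $Z_{ii}\ge0$, the sum of $w'_e-1$ over these links is at least $n-1-k_i$. The Cauchy–Schwarz inequality gives
$$(n-1-k_i)^2\le k_i\eta^2n^2.$$
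Hence $k_i\ge\min\{(n-1)/2,\ 1/(16\eta^2)\}$ for every $i$. Summing over the agents gives $\Omega(\min\{n^2,n/\eta^2\})$ masked links.

*Part II: The logarithmic term.* We use a hypercube-type network, as in the connectivity bounds of [8], [9]. Put
$$p=\lceil1/(2\eta)\rceil,\qquad s=\min\{tp,\lfloor n/2\rfloor\},\qquad k=\lfloor\log_2(n/s)\rfloor\ge1.$$
Take the agents $\{0,1\}^k\times\{1,\dots,s\}$, and join two of them when their binary labels differ in exactly one position. This uses $s2^k>n/2$ agents. Attach the remaining agents as leaves to one fixed agent, and give them its binary label.

Fix a position $j$, and let $\phi$ be the $j$-th bit of the label. The links on which $\phi$ changes form a disjoint union $E_j$ of copies of $K_{s,s}$, with $M=2^{k-1}s^2$ links in total. Let $E_j'$ be the set of masked links among them, and let $W=\sum_{e\in E_j}w'_e$. The noise condition gives $W\le(1+\eta)M$.

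The set $E_j$ is a union of $s\le tp$ matchings. We can therefore partition $E_j'$ into sets $\mathcal T_1,\dots,\mathcal T_p$ of maximum degree at most $t$. Each adversary $(\emptyset,\mathcal T_l)$ is $t$-local, so Lemma 6, tested on $\phi$, gives
$$W-\sum_{e\in\mathcal T_l}w'_e\ge M-|\mathcal T_l|.$$
Summing over $l$ yields $(p-1)W\ge pM-|E_j'|$. Therefore
$$|E_j'|\ge\big(1-(p-1)\eta\big)M. \tag{9}$$
By the choice of $p$, the right side is at least $M/2$. Summing over $j$, at least $kM/2\ge kns/8$ links are masked.

If $s=\lfloor n/2\rfloor$, this is $\Omega(n^2)$. Otherwise, $t/(2\eta)\le s\le3t/(2\eta)$ and $k=\Omega(\log(2+\eta n/t))$, which gives the second term of $S$. ∎

## VI. Numerical Example

The logarithmic cost occurs even where the FS protocol is uniformly private. Take the last network with $s=2$ and $k\ge2$, without leaves. It has $n=2^{k+1}$ agents and $kn$ links. Its Laplacian eigenvalues are $4j$ for $0\le j\le k$, together with $2k$, so its algebraic connectivity is $4$.

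Let $X$ be $1$-local, and let $\phi$ vanish on $\mathcal C$ and sum to zero. The exposed links contribute at most $2\|\phi\|^2$ to $\sum_e(b_e^T\phi)^2$. The residual algebraic connectivity is thus at least $2$, and the FS protocol satisfies
$$D_X^w(A,B)\le\frac{\|A-B\|_F^2}{8\sigma^2}$$
for every $k$.

The derivation of (9) applies here with $t=1$ and $p=2$. Every $\eta$-substitute must therefore mask at least $(1-\eta)\,n\log_2(n/2)$ links. For $\eta=0.1$, this is $90\%$ of all links, although $O(n)$ links would suffice if none were exposed.

## VII. Concluding Remarks

We have shown that $\Theta(S(n,t,\eta))$ masked links are sufficient on every network, and necessary on some, to retain the statistical privacy of Function Sharing against all $t$-local adversaries with a $1+\eta$ increase in noise. The same bound is the optimal size of spectral sparsifiers under faults of degree $t$.

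The selection of links is centralized, and we have not optimized its constants. The lower bound concerns independent masks on the links, and its logarithmic term uses tapped links. We do not claim that this term is optimal for adversaries that only corrupt agents.
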